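# Exact Online Solutions for Planar Deterministic MDPs with Sparse Rewards and Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov Decision Process (MDP) is normally solved again, over its whole state space, whenever its rewards change. For deterministic grid worlds with a few positive rewards, Bertram, Yang and Wei replaced this by a calculation on precomputed distances, and left negative rewards open. We show that the distance table is inadequate with even one penalty, and that a richer table of polynomial size handles any number.

Every reversible deterministic MDP with a planar transition graph, including every grid world with arbitrary obstacles, can be preprocessed in polynomial time. Afterwards, for any discount factor and any $|R|$ rewards of either sign, the optimal value and action at any state are found exactly in time $(|R|+|A|)^{O(1)}\log|S|$. Here $A$ and $S$ are the action and state sets. The logarithm is spent only on powers of the discount factor.

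The core of the method is an exact distance oracle for unweighted undirected planar graphs under $f$ edge failures. Its preprocessing is polynomial and independent of $f$, and its query time is $f^{O(1)}$. Earlier exact oracles pay either exponentially in $f$ or, at query time, polynomially in the size of the graph.

## 1 Introduction

A robot usually keeps its map much longer than its task. Goals and hazards appear and move, but at any moment they occupy few states. It is natural to ask that replanning cost depend on the number of goals and hazards rather than on the size of the map.

Bertram, Yang and Wei [1] pursued this for positive rewards. They build the value function from peaks that decay with distance, and propose computing the distances offline when the map has no simple formula for them. Negative rewards head their list of future work. Penalties change the problem because the agent may have to go around them. The relevant distances then depend on where all the penalties are, and there are exponentially many placements.

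This paper solves the problem for all reversible planar maps. The main idea is that a wide band of disjoint shortest paths in a damaged graph is an optimal flow, and deleting $f$ edges displaces an optimal planar flow by at most $f$ lanes. Flows computed in the intact graph therefore predict where every wide band can lie. The paths outside such bands pass through only $f^{O(1)}$ special edges. As a result, a single dictionary of polynomial size describes distances under every set of failures, using $f^{O(1)}$ entries at a time. We then give an algorithm that finds these entries.

Our scope is deterministic, reversible, planar dynamics. The polynomials have large degree, so the result establishes what is possible rather than providing a practical planner.

## 2 Background

### 2.1 Markov Decision Processes

A deterministic MDP has a finite state set $S$, at most $|A|$ actions at each state, a transition function $T(s,a)$, a reward function $r:S\to\mathbb R$, and a discount factor $0<\gamma<1$. The *reward sources* are $R=\{s:r(s)\ne0\}$, and a negative source is a *penalty*. The process never ends, and a source pays at every visit. The optimal value $V^*(s)$ is the maximum of $\sum_{t\ge0}\gamma^t r(s^{(t)})$ over trajectories from $s$.

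### 2.2 Value Iteration

The function $V^*$ is the unique solution of the Bellman equation
$$V(s)=r(s)+\gamma\max_a V(T(s,a)).$$
Value iteration approaches it by repeated sweeps over $S$. We will instead solve a small MDP exactly, using the following result.

**Fact 1 (Post and Ye [3]).** *A deterministic MDP with $N$ states and $M$ actions, each action having its own reward and its own discount in $(0,1)$, can be solved exactly with $(NM)^{O(1)}$ arithmetic operations and comparisons.*

## 3 Related Work

General exact algorithms for deterministic MDPs [3, 4, 5] read the whole transition graph for each reward function. Bertram and Wei [2] removed the dependence on $|S|$ from the method of [1], still assuming positive rewards.

Avoiding penalties leads to distance oracles under failures. One failure [6] and two failures [7] are well understood. For many failures, the closest results are those of Duan and Ren [8] and Dey and Gupta [9]. Their oracles apply to all undirected graphs and have polynomial size, but their query time is exponential in $f$. The algebraic oracle of van den Brand and Saranurak [10] is polynomial in $f$, but spends time polynomial in the number of vertices on each failure set.

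For intact planar graphs, exact oracles are almost optimal [11, 12]. Under failures, the planar oracles of Charalampopoulos, Mozes and Tebeka [13] trade query time against a space bound with $f$ in the exponent. Query time polynomial in $f$ and $\log|S|$ was known for approximate planar distances [14], which do not determine exact values. To our knowledge, no earlier exact oracle of polynomial size achieves such a query time, even on subgraphs of the grid.

We borrow several tools:

- separators made of shortest paths [15, 16] and planar uncrossing [17];
- the replacement-path formula for one edge [18];
- cutting a surface along shortest paths, as in star unfolding [19];
- face potentials for planar flows [20] and the exchange argument of discrete convexity [21];
- parsing against a fixed reference dictionary [22].

The new ingredients are the corridor lemma (Lemma 3), the dictionary theorem (Theorem 4), and a propagation scheme in which every function passed from one step to the next is covered by that theorem.

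## 4 Methodology

### 4.1 MDP Transition Graphs

**Definition 1.** An MDP is *reversible* if every move can be undone in one step. Its *transition graph* $G$ joins two distinct states when an action leads from one to the other. Actions that stay in place are allowed but are not edges of $G$.

Throughout, $G$ is connected and planar, and $n=|S|\ge3$.

**Definition 2.** For a set $F$ of edges, $\delta_F(s,t)$ is the number of edges on a shortest $s$–$t$ path in $G-F$, or $\infty$ if there is none. We write $\delta=\delta_\emptyset$.

We use a random access machine with $O(\log n)$-bit words. All stored tables consist of such words. Only the final small MDP uses unit-cost arithmetic on the rewards and $\gamma$.

**Definition 3.** A *catalog* is a family of $n^{O(1)}$ objects that can be listed from $G$ in polynomial time. An object is named by its index. Any polynomial-time function of $G$, a constant number of catalog objects, and a constant number of integers of size $n^{O(1)}$ can be tabulated offline. When its output fits in $O(1)$ words, reading it is a constant-time *lookup*.

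All exponents hidden in $O(1)$ are absolute constants.

### 4.2 Exact Solutions for Single Reward Sources

For one positive source $g$, it is shown in [1] that
$$V^*(s)=\gamma^{\delta(s,g)}\frac{r(g)}{1-\gamma^{\phi(g)}},$$
where $\phi(g)$ is the least positive number of steps in which $g$ can return to itself. One added penalty rules out any short formula in terms of $\delta$.

**Theorem 1.** *A deterministic algorithm that accesses the transition graph only through values of $\delta$ and successor lists needs $\Omega(n/\log n)$ accesses in the worst case to compute $V^*(s)$. This holds for reversible planar MDPs with three actions, one reward and one penalty.*

Appendix 1 gives the construction.

### 4.3 Exact Solution for Multiple Reward Sources

**Theorem 2.** *Every reversible deterministic MDP with a planar transition graph can be preprocessed in time $n^{O(1)}$, without knowledge of $r$ or $\gamma$. Given $\gamma$, a list of rewards of either sign, and a state $s$, one can then compute $V^*(s)$ and an optimal action at $s$ exactly in time $(|R|+|A|)^{O(1)}\log n$.*

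This follows from a result about graphs.

**Theorem 3.** *Every connected, unweighted, undirected planar graph can be preprocessed in time $n^{O(1)}$ so that, for any edge set $F$ and vertices $s,t$, the distance $\delta_F(s,t)$ is computed in time $(|F|+2)^{O(1)}$.*

Both algorithms are deterministic, and both theorems are proved in Appendix 4. By subdividing edges, Theorem 3 extends to polynomially bounded positive integer lengths.

To describe the method, embed $G$ in the sphere and triangulate it with auxiliary edges, which no walk may use. Fix a breadth-first tree $\mathcal T$ of $G$. A *root path* is a path in $\mathcal T$ to its root. The edges of the triangulation outside $\mathcal T$ form a spanning tree $\mathcal T^*$ of the dual, which we root arbitrarily. Put $f=\max(1,|F|)$.

**Definition 4.** Given $F,s,t$, mark a triangle at each edge of $F$, at $s$, and at $t$. Also mark their lowest common ancestors in $\mathcal T^*$. The *skeleton* $\Sigma$ consists of the edges of the marked triangles and the root paths of their vertices.

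- A *junction* is the root of $\mathcal T$, a vertex of a marked triangle, or a vertex of degree at least three in $\Sigma$.
- A *door* is a component of $\Sigma$ minus its junctions.
- A *rail* is a door or a single junction.
- A *link* is an edge of $\Sigma\cap G$ incident with a junction.
- A *cell* is an open face of $\Sigma$. Its *corners* are the vertex occurrences on its boundary walk.

We regard a cell as a disk with its corners distinct on the boundary.

**Definition 5.** A *slide* moves along one rail, possibly by zero steps. We write $|x-y|$ for its length. A *jump* is a walk between two corners of a cell whose edges and inner vertices lie inside the cell.

A shortest path between skeleton vertices is *normal* if it meets each rail in at most one slide, and each of its jumps is the tabulated shortest jump between its two corners. It is described by $O(f)$ slides, links and jumps.

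**Definition 6.** Let $J$ be a subpath of a door. A *side* $\sigma$ of $J$ is the sequence of its left corners or of its right corners. A walk is *$\sigma$-admissible* if it meets $J$ only at its last vertex and arrives there through a corner of $\sigma$.

For a junction $u$ and a set $F'\subseteq F$, the *arrival function* $\psi_\sigma(y)$ is the least length of a $\sigma$-admissible walk from $u$ to $y\in J$ in $G-F'$. It is $\infty$ if there is no such walk.

**Theorem 4.** *There is a catalog $\mathcal D$ of functions on subpaths of root paths, closed under restriction to subpaths, such that every arrival function, for every skeleton and every $u,F',J,\sigma$, is a concatenation of $O(f^4)$ members of $\mathcal D$.*

We call $\mathcal D$ the *dictionary*. Theorem 4 is proved in Appendix 3.

**Definition 7.** A function on rails or corners is *piecewise* if its domain is divided into intervals, on each of which it is a member of a fixed catalog. These restrictions are its *pieces*. A *chart* of a junction $u$ is a piecewise description of $\delta_{F'}(u,\cdot)$ on the skeleton.

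#### 4.3.1 Algorithm

The algorithm deletes the edges of $F$ one at a time and maintains a chart for every junction.

```
procedure Distance(F, s, t)
1  build the skeleton of F, s, t
2  F' ← ∅;  chart[u] ← δ(u,·) on each rail, for each junction u
3  for each e in F
4      for all junctions u, v:  path[u,v] ← Reroute(u, v, e)
5      F' ← F' ∪ {e}
6      for each junction u:  chart[u] ← BuildChart(path[u,·])
7  return the value of chart[s] at t
```

Line 2 takes its pieces from the intact distance table. Line 4 uses the old charts to find normal shortest paths between junctions after one more deletion. Line 6 builds new charts from these paths alone. It rewrites each arrival function in the dictionary as soon as that function is found, which keeps the descriptions from growing. Appendix 2 gives the subroutines.

## 5 Experiments

No experiments were run, since the tables are too large to build for maps of useful size. The following worst-case bounds on planar graphs give the comparison instead.

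| Method | Space | Time for a new failure set and one distance |
|---|---|---|
| Breadth-first search | $O(n)$ | $O(n)$ |
| Planar oracle [13] | $\tilde O(n)$ | $\tilde O(\sqrt{fn})$ |
| Duan and Ren [8] | $O(fn^4)$ | $f^{O(f)}$ |
| Dey and Gupta [9] | $\tilde O(f^4n^2)$ | $(f\log n)^{O(f^2)}$ |
| Theorem 3 | $n^{O(1)}$ | $f^{O(1)}$ |

## 6 Conclusion

On reversible planar maps, exact replanning with sparse rewards and penalties needs no search of the state space. After one polynomial-time computation, the size of the map enters only through powers of the discount factor.

It remains open whether the preprocessing can be made nearly linear, and whether the same query time is possible for directed or nonplanar transition graphs. Our proof uses both reversibility and planarity.

## Appendix 1: Example Transition Graph

*Proof of Theorem 1.* Take two complete binary trees of depth $h\ge1$, with roots $s$ and $g$, and a state $b$ adjacent to both roots. Join the $i$-th leaves of the two trees by a *lane* of $2h+4$ edges, for each $i\le2^h$. The resulting graph $G_0$ is planar and has $n=\Theta(h2^h)$ vertices. Form $G_i$ by adding an edge between two inner vertices of lane $i$ that are two steps apart. All degrees are at most three.

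The ends of each lane are joined through $b$ by a path of length $2h+2$. So an access that names no inner vertex of lane $i$ has the same answer in $G_0$ and $G_i$.

Put $\gamma=1/2$, $r(g)=1$ and $r(b)=-2$. Then $V^*(b)<0$, while every other state has positive value and a neighbor other than $b$. Hence optimal trajectories from $s$ avoid $b$, and $V^*(s)=\gamma^D/(1-\gamma^2)$. Here $D=4h+4$ in $G_0$ and $D=4h+3$ in $G_i$.

A correct algorithm run on $G_0$ must therefore name a vertex of every lane. This takes at least $2^{h-1}$ accesses. ∎

## Appendix 2: Detailed Pseudocode

### Skeleton

**Lemma 1.** *The skeleton has $O(f)$ rails, links and cells, and can be listed in time $f^{O(1)}$. Every rail is a subpath of a root path. Every edge of $F$ is a link between two junctions. The cells of all skeletons, with their boundary walks, belong to one catalog.*

*Proof.* The skeleton is a subtree of $\mathcal T$ with $O(f)$ leaves, together with $O(f)$ other edges. This gives the counts. A skeleton vertex that is not a junction has exactly its parent edge and one child edge. This gives the claim about rails. The edges of $F$ lie on marked triangles.

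A subtree of $\mathcal T$ with $j$ added non-tree edges has $j+1$ faces. They correspond to the components of $\mathcal T^*$ after those edges are removed. So a cell is either a marked triangle or a component of the unmarked part of $\mathcal T^*$. The marks are closed under lowest common ancestors, so at most two edges of $\mathcal T^*$ leave such a component.

Let $\Sigma'$ consist of these at most two edges and the root paths of their ends. Every marked triangle lies beyond the fundamental cycle of one of these edges. A root path from that triangle stays beyond the cycle until it meets the cycle, and then continues in $\Sigma'$. Thus the cell is already a face of $\Sigma'$, and is specified by $O(1)$ parameters.

Lookups for ancestors, lowest common ancestors and positions on boundary walks now list the skeleton. ∎

In particular, a slide is a shortest path in $G-F'$ for every $F'\subseteq F$.

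### Operations on piecewise functions

Catalogs of functions are taken to be closed under restriction. They also contain all one-point functions, all linear functions of slope $\pm1$, and the constant $\infty$. Finite values will be integers of size $O(n^3)$.

**Lemma 2.** *For inputs with $g$ pieces in total, the following take time $g^{O(1)}$ and produce $O(g)$ pieces, from a catalog that depends only on the input catalog:*

1. *the pointwise minimum of two functions;*
2. *the slide closure $y\mapsto\min_x(w(x)+|x-y|)$ on a subpath of a rail;*
3. *the jump product $y\mapsto\min_x(w(x)+\operatorname{jump}(x,y))$ on a side $\sigma$. Here $w$ is given on the other corners of the cell, and $\operatorname{jump}$ is the least length of a jump.*

*Moreover, a function with $g$ pieces that is a concatenation of $g'$ members of $\mathcal D$ can be parsed into at most $g'$ members of $\mathcal D$ with $O(g+g')$ lookups.*

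*Proof.* For (1), overlay the two partitions. For (2), on each piece the result is the minimum of that piece's own closure and two linear functions. Lookups on the other pieces give the two offsets.

For (3), order the pieces along the boundary, starting next to $\sigma$. Label each $y$ of finite value by the first piece attaining its minimum. Suppose optimal jumps from two different labels have interleaved ends. They share an inner vertex, and exchanging their final parts preserves the total length. Both pieces are then optimal for both targets, contradicting the choice of labels. Hence labels are monotone along $\sigma$.

So $\sigma$ splits into at most $g$ intervals, on each of which one piece is optimal. To find such a split, start at the first uncovered position and use pairwise lookups to choose the piece that stays optimal longest. Repeat until $\sigma$ is covered.

For parsing, repeatedly take the longest remaining prefix that belongs to $\mathcal D$. One lookup extends the current dictionary member as far as possible into the next input piece. This greedy parse is shortest because $\mathcal D$ is closed under restriction. ∎

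Changing one value of a function adds at most two pieces and does not enlarge the catalog.

### Extracting and rerouting paths

Write $d=\delta_{F'}(u,\cdot)$. For a skeleton vertex $x$ with $d(x)<\infty$, the next procedure finds a shortest path backwards from the chart of $u$.

```
procedure Extract(u, x)
1  among x' on the rail of x with d(x') + |x'−x| = d(x),
       choose one with least d(x'); record the slide from x' to x
2  if x' = u, stop
3  find a surviving link or a jump, from some x'' to x',
       of length d(x') − d(x''); record it
4  x ← x''; go to line 1
```

Lines 1 and 3 use lookups over the pieces, cells and links.

```
procedure Reroute(u, v, e)
1  if v is unreachable from u, return none
2  Q ← Extract(u, v); if Q avoids e, return Q
3  let Q traverse e from z to z'
4  minimize δ_F'(u,x) + (length of step) + δ_F'(y,v) over steps from x to y
       with δ_F'(z,x) ≤ δ_F'(z',x) and δ_F'(z',y) ≤ δ_F'(z,y)
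5  if the minimum is infinite, return none
6  join Extract(u,x), the step, and the reverse of Extract(v,y)
7  while two slides lie on one rail, replace them and the part between
       them by one slide; return the result
```

A *step* in line 4 is a rail edge, a link outside $F'\cup\{e\}$, or a jump. Overlay the charts of $u,v,z,z'$. Line 4 then needs $O(f)$ lookups for each pair of intervals.

### Building a chart

Suppose normal shortest paths in $G-F'$ from $u$ to all reachable junctions are given. Let $Z$ be their union. The function $d$ is known on $Z\cap\Sigma$, where it has $O(f^2)$ linear pieces. A door is reachable exactly when its end junctions are.

A *gate* is a maximal subpath of a reachable door that avoids $Z$. There are $O(f^2)$ gates. The two neighbors of a gate along $\Sigma$ lie in $Z$. Each such neighbor $z$ gives the adjacent end of the gate an *end value* $d(z)+1$.

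Two sides of gates are in the same *chamber* if they lie on the same cell and no jump of the given paths has end corners that separate them on its boundary. This is an equivalence relation.

The *chamber graph* has a node for each chamber. Each gate is an edge joining the chambers of its two sides. This graph is a forest (Lemma 6). For a side $\sigma$ of a gate $J$, let $\mathcal S(\sigma)$ be the component containing the chamber of $\sigma$ after the edge $J$ is deleted.

Fix $\sigma$, lying on a cell $C$. Let $\sigma_1,\dots,\sigma_k$ be the other sides in its chamber, and let $\bar\sigma_i$ be the side opposite $\sigma_i$. Define the *initial weights* $w$ on the corners of $C$ as follows.

- At corners of vertices in $Z$, put $w=d$.
- On $\sigma_i$, put $w=\psi_{\bar\sigma_i}$, lowered to the end values where these are smaller.
- Elsewhere, put $w=\infty$.

Each finite piece of $w$ lies within one $\sigma_i$ or within the corners of $Z$.

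```
procedure BuildChart(paths from u)
1  list the gates and chambers
2  for each side σ of each gate, by increasing size of S(σ)
3      w ← initial weights of σ
4      for each finite piece I of w, run Bounce(I)
5      w* ← w, lowered at all point seeds found in line 4,
            then replaced by its slide closure on each σ_i
6      ψ_σ ← the jump product of w* on σ, parsed into the dictionary
7  on each gate, take the slide closure of the minimum of
       its two arrival functions and its end values
8  return these functions, with d on Z and ∞ on unreachable rails
```

The functions needed in line 3 are available because $\mathcal S(\bar\sigma_i)\subsetneq\mathcal S(\sigma)$. Line 4 accounts for paths that slide along several gates without leaving the chamber.

```
procedure Bounce(I)
1  seeds ← {I, with its weights}
2  repeat k times
3      for each σ_i and each end j of σ_i
4          among all ways to start at a seed, slide if it lies on one of
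               σ_1,...,σ_k, and make one jump to a corner x of σ_i,
               minimize cost + |x−j|; break ties by x farthest from j
5          add x, weighted by that cost, as a point seed
```

The cost includes the starting weight. Line 4 takes one lookup per seed.

### Time Complexity

By Theorem 4, every parse in BuildChart has $O(f^4)$ pieces. Every chart therefore has $O(f^6)$ pieces. All loops run over $f^{O(1)}$ objects, so Distance takes time $f^{O(1)}$.

### Memory Complexity

Between one parse and the next, a piece passes through only a constant number of operations from Lemma 2. The same holds between a parse and a chart. New charts are built from paths, never from pieces of old charts. Thus only a constant number of catalogs and lookup tables are needed, whatever $f$ is. Their size and construction time are $n^{O(1)}$.

## Appendix 3: Single Source Proof

This appendix proves Theorem 4. Number the edges of $G$ as $i(e)=1,2,\dots$, put $\epsilon=1/(4n)$, and define
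$$\ell(e)=1+\epsilon\,[e\notin\mathcal T]+\epsilon^2\,2^{-i(e)}.$$
These lengths have three properties.

- **(P1)** No nonempty signed sum of the lengths of distinct edges is zero. The last terms contribute a nonzero amount smaller than $\epsilon$, and the others contribute a multiple of $\epsilon$. In particular, $\ell$-shortest paths are unique.
- **(P2)** A path with fewer edges has smaller $\ell$-length.
- **(P3)** A subpath of a root path is $\ell$-shortest between its ends.

The lengths $\ell$ are used only offline and in the proofs.

### Predicting wide bands

**Lemma 3 (corridors).** *There is a catalog of edge sets, called corridors, with the following property.*

*Contract two disjoint subpaths of root paths to vertices $p$ and $q$, obtaining a plane multigraph $H$ from $G$. Let $F'$ be a set of at most $f$ edges of $H$, where $1\le f\le3n$, and put $K=4f+1$.*

*Let $Q_1,\dots,Q_N$, with $N>6K$, be distinct, internally disjoint $p$–$q$ paths, numbered from left to right. They divide the sphere into open lunes $L_0,\dots,L_{N-1}$. The lune $L_i$ lies between $Q_i$ and $Q_{i+1}$, and $L_0$ lies between $Q_N$ and $Q_1$. Suppose that:*

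1. *every edge of $F'$ lies in $L_0$;*
2. *some vertex function $\lambda$ satisfies $|\lambda(y)-\lambda(x)|\le\ell(xy)$ on every edge of $H-F'-\{p,q\}$, and $\lambda(y)-\lambda(x)=\ell(xy)$ whenever some $Q_i$ traverses such an edge from $x$ to $y$.*

*Let $\Omega$ be the open region between $Q_{3K}$ and $Q_{N-3K+1}$ that avoids $L_0$. Then some corridor contains every edge in $\Omega$ and no edge of $F'$.*

*Proof.* We view paths as unit flows. The cost of a flow $x$ is $\sum_e\ell(e)|x_e|$. For a function $h$ on faces, let $\partial h$ be the circulation whose value on a directed edge is $h(\text{left face})-h(\text{right face})$. Every integer circulation in the connected plane graph $H$ has this form with $h$ integral.

*Heights of the given paths.* Fix a $p$–$q$ path $\Pi$ that depends only on $H$. Write $Q_1=\Pi+\partial\eta$, with $\eta$ integral and of size $O(n)$. Then
$$Q_i=\Pi+\partial\eta_i,\qquad \eta_i=\eta+\sum_{1\le j<i}\mathbf 1_{L_j}.$$

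Divide the first $3K$ paths into consecutive bundles 1, 2, 3 of $K$ paths each. Divide the last $3K$ likewise into bundles 4, 5, 6. Let $\theta_b$ be the sum of the $\eta_i$ in bundle $b$, so that this bundle is the flow $K\Pi+\partial\theta_b$. Then
$$\theta_6=\theta_1\ \text{ on }L_0,\qquad \theta_4-\theta_3=K\ \text{ on }\Omega.\tag{1}$$

*A program with few parameters.* Let $E_p$ be the interval of edges around $p$ from the first edge of $Q_{K+1}$ to the first edge of $Q_{2K}$, spanning bundle 2. Let $\omega_p$ be the face just before it. Define $E_q$ and $\omega_q$ in the same way from the last edges.

Choose an integer face function $h$ that minimizes the cost of $K\Pi+\partial h$ subject to these constraints.

- The flow has absolute value at most one on every edge.
- At $p$, it uses only $E_p$, outwards. At $q$, it uses only $E_q$, inwards.
- $h(\omega_p)=\theta_2(\omega_p)$ and $h(\omega_q)=\theta_2(\omega_q)$.

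The function $\theta_2$ is feasible. The program does not mention $F'$. It is specified by the two contracted paths, $f$, the two intervals, and two integers of size $O(n^2)$.

Splitting each edge flow into its positive and negative parts gives a bounded linear program with integer bounds. Its matrix is a transposed incidence matrix with signed identity columns added, so it is totally unimodular. An integral optimum can therefore be found in polynomial time. One optimum for each feasible choice of parameters forms a catalog.

*Comparison.* We claim that on every face
$$\theta_1-f\le h\le\theta_3+f.\tag{2}$$

First go around $p$, starting at $\omega_p$. There $h-\theta_1=K$. This difference falls monotonically to zero across $E_p$, and rises back to $K$ across bundle 1. The difference $h-\theta_3$ starts at zero, falls to $-K$ across $E_p$, and returns to zero across bundle 3. The same holds at $q$. Thus $\theta_1\le h\le\theta_3$ on all faces incident with $p$ or $q$.

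Suppose the left inequality in (2) fails. Then the face sets
$$U_c=\{h-\theta_1\le-c\},\qquad c=1,\dots,f+1,$$
are nonempty and contain no face incident with $p$ or $q$. Across an edge of $F'$, the function $h-\theta_1$ changes by at most one, because bundle 1 does not use that edge. Each edge of $F'$ therefore borders at most one $U_c$. Choose $U=U_c$ whose boundary avoids $F'$, and put
$$h'=h+\mathbf 1_U,\qquad\theta'=\theta_1-\mathbf 1_U.$$

Orient a boundary edge with $U$ on its left. Let $\alpha$ and $\beta$ be its flows under $h$ and $\theta_1$. Then $\alpha\le\beta-1$, and the new flows are $\alpha+1$ and $\beta-1$. Both lie in $[\alpha,\beta]$. So $h'$ is feasible, and convexity gives
$$\operatorname{cost}(h')+\operatorname{cost}(\theta')\le\operatorname{cost}(h)+\operatorname{cost}(\theta_1).\tag{3}$$

Let $x$ and $x'$ be the flows of $\theta_1$ and $\theta'$. They differ by a circulation in $H-F'-\{p,q\}$. Write $\Delta\lambda_e$ for the increase of $\lambda$ along $e$. Summing over the edges of that graph, hypothesis 2 gives
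$$\sum\ell(e)|x'_e|\ \ge\ \sum x'_e\,\Delta\lambda_e\ =\ \sum x_e\,\Delta\lambda_e\ =\ \sum\ell(e)|x_e|.$$
The difference between the outer sums is a signed sum over the nonempty boundary of $U$. By (P1), $\operatorname{cost}(\theta')>\operatorname{cost}(\theta_1)$. Now (3) contradicts the optimality of $h$.

The right inequality in (2) follows in the same way from the sets $\{h-\theta_3\ge c\}$.

*The corridor.* The corresponding program for bundle 5 gives $\bar h$ with $\theta_4-f\le\bar h\le\theta_6+f$. By (1) and (2),
$$\bar h-h\ge K-2f>2f\ \text{ on }\Omega,\qquad \bar h-h\le2f\ \text{ on }L_0.$$
Take the set of edges whose two faces both satisfy $\bar h-h>2f$. It contains every edge in $\Omega$ and avoids $F'$. It is determined by two cataloged solutions, so these sets form a catalog. ∎

### Proof of Theorem 4

Let $\mathcal D$ contain all restrictions of the functions
$$y\mapsto c+\big(\text{least length of a $\sigma$-admissible walk from $v$ to $y$ within }E\big).\tag{4}$$
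Here $0\le c\le n$ is an integer, $v$ is a vertex, and $\sigma$ is any possible side. The set $E$ is a union of at most one of each of the following: an edge, the edges inside a cell, a subpath of a root path, and a corridor. By Lemmas 1 and 3, this is a catalog.

Fix $u,F',J,\sigma$. Split the door containing $J$ into $J$ and at most two other rails. Let $Y$ be the set of $y\in J$ with $\psi_\sigma(y)<\infty$. We may assume $Y\ne\emptyset$.

The *ray* to $y\in Y$ is the $\ell$-shortest $\sigma$-admissible path from $u$ to $y$ in $G-F'$. By (P2), it has $\psi_\sigma(y)$ edges. By (P1) and (P3), the rays form a tree, and each ray meets each rail in at most one slide.

The order of $Y$ along $J$ is the cyclic order of the leaves around this plane tree. Hence the rays through a given vertex or edge form a cyclic interval of $Y$.

*Step 1: special edges and corridors.* Fix a rail $P\ne J$. For a ray that meets $P$, its *tail* is the part from its last vertex on $P$ onwards. The first edge of the tail is its *exit edge*. Tails with different exit edges are internally disjoint, because the rays form a tree.

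Choose one tail for each exit edge, and contract $P$ to $p$ and $J$ to $q$. If there are at most $6K$ chosen tails, call all their exit edges *special*.

Otherwise, call a lune between consecutive chosen tails *bad* if it contains $u$ or an edge of $F'$. If no lune is bad, declare one bad. The bad lunes divide the chosen tails into at most $f+1$ *blocks*. In each block, the exit edges of the first $3K$ and last $3K$ tails are special. Over all rails there are $O(f^3)$ special edges.

A block of more than $6K$ tails satisfies Lemma 3. For $\lambda$, take the $\ell$-distance from $u$ in $G-F'-J$, and zero on unreachable components. Any tail with a nonspecial exit edge of the block starts in $\Omega$ and cannot meet the two bounding tails internally. So it lies in the block's corridor.

The rays that use a nonspecial exit edge of this block form $O(1)$ intervals of $Y$. Indeed, the rays whose last edge lies in $\Omega$ form a cyclic interval. Since $u\notin\Omega$, each of them meets $P$ or an inner vertex of a bounding tail. If it meets such an inner vertex, it uses that tail's special exit edge. If it does not, its own tail lies in $\Omega$, so its exit edge is a nonspecial one of the block. The set in question is thus a cyclic interval with two cyclic intervals removed.

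*Step 2: a first partition.* Cut $Y$ at the ends of all the intervals associated with special edges and blocks. This gives $O(f^3)$ intervals. Within one such interval $Y'$, all rays use the same special edges. If one of them leaves a rail by a nonspecial edge, all of them do so, and in the same block.

If these rays use no special edge, they all lie in one corridor of the rail $\{u\}$. In that case put $v=u$ and let $E$ be this corridor.

Otherwise let $e$ be their last special edge, which is the same for all of them, and let $v$ be its first vertex. Label each $y\in Y'$ by the rail containing the first skeleton vertex after $v$ on its ray. The label may be $J$.

*Step 3: labels change $O(f)$ times.* Suppose $y_1<y_2<y_3<y_4$ had labels $P,P',P,P'$ with $P\ne P'$. Let $z_1,\dots,z_4$ be the corresponding first skeleton vertices. None is a proper ancestor of another. They are distinct, since the descendants of a vertex form a cyclic interval.

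They are therefore the leaves, in this cyclic order, of a subtree whose other vertices avoid the skeleton. Contract those other vertices to a point. The cycle through that point, $z_1$, a subpath of $P$, and $z_3$ separates $z_2$ from $z_4$. But $P'$ joins $z_2$ to $z_4$ without meeting the cycle, a contradiction.

A sequence on $m$ symbols with no alternation $P,P',P,P'$ has at most $2m-1$ runs. So $Y'$ splits into $O(f)$ runs of constant label.

*Step 4: each run is a dictionary entry.* For a run with label $P$, let $E$ consist of:

- the edge $e$, and all edges inside its cell if $e$ lies inside a cell;
- if $P\ne J$, the rail $P$ and the common corridor by which these rays leave it.

That corridor exists because $e$ is the last special edge.

In every case, including the case without special edges, $E$ avoids $F'$ and contains each ray of the run from $v$ onwards. Let $c$ be the length of their common part from $u$ to $v$.

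The function (4) is at least $\psi_\sigma$ on all of $J$, since its finite values are lengths of admissible walks in $G-F'$. It is at most $\psi_\sigma$ on the run. Hence it equals $\psi_\sigma$ on the run and at every point of $J\setminus Y$.

Extending the $O(f^4)$ runs to a partition of $J$ proves the theorem. ∎

## Appendix 4: Proof of Algorithm

Part 1 reduces Theorem 2 to Theorem 3. Part 2 proves that the procedures of Appendix 2 are correct.

### Part 1: Bellman optimality

Let $F$ be the set of edges incident with $R$. Let $X$ consist of $R$, the query state $s$, and all their neighbors. Then $|F|\le|R||A|$ and $|X|\le(|R|+1)(|A|+1)$.

Define an MDP on $X$. States of $R$ keep their original actions, rewards and discount. A state $x\in X\setminus R$ has the following actions, all with reward zero:

- its original moves into $R$, with discount $\gamma$;
- a move to each other $y\in X\setminus R$ with $\delta_F(x,y)<\infty$, with discount $\gamma^{\delta_F(x,y)}$;
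- an *idle* loop with discount $\gamma$, if some original action at $x$ leads outside $R$.

**Lemma 4.** *The optimal value function of this MDP is the restriction of $V^*$ to $X$.*

*Proof.* Its Bellman operator is a contraction, so it suffices to show that $V^*$ satisfies its Bellman equation. This is immediate on $R$.

Let $x\in X\setminus R$. If the idle loop is present, reversibility lets the agent avoid $R$ forever. So $V^*(x)\ge0$, and hence $\gamma V^*(x)\le V^*(x)$. Every other action follows a walk that collects nothing before its last state. Thus no action has value above $V^*(x)$.

To find an action attaining $V^*(x)$, take an optimal trajectory from $x$. If it never meets $R$, then $V^*(x)=0$ and the idle loop attains this value. If it meets $R$ at time one, its first move does.

Otherwise it first meets $R$ at a time $\tau\ge2$, coming from some $y\in X\setminus R$. The idle loop is present, and
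$$0\le V^*(x)=\gamma^{\tau-1}V^*(y).$$
If $y=x$, this value is zero and the idle loop attains it. If $y\ne x$, then $\delta_F(x,y)\le\tau-1$, so the move to $y$ attains it. ∎

*Proof of Theorem 2 from Theorem 3.* Build this MDP with at most $|X|^2$ distance queries. Compute each discount by repeated squaring, using $O(\log n)$ multiplications, and apply Fact 1. All successors of $s$ lie in $X$, so an action leading to one of largest value is optimal. ∎

### Part 2: Algorithm calculation of distances

**Lemma 5.** *Given the charts for $F'$, Extract returns a normal shortest path in $G-F'$. Reroute returns a normal shortest path in $G-F'-e$ whenever one exists.*

*Proof.* In Extract, suppose $x'\ne u$. By the choice of $x'$, a shortest path to it cannot end with a rail edge. It therefore ends with a link or a jump, and line 3 succeeds.

If the procedure later returned to the same rail at a vertex $\tilde x$, then $d(\tilde x)<d(x')$. Since slides are shortest paths, also $d(\tilde x)+|\tilde x-x|=d(x)$. This contradicts line 1. So each rail is visited at most once, and the result is normal.

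For Reroute, suppose the extracted path traverses $e$ from $z$ to $z'$. Within the component of $u$, put
$$U=\{x:\delta_{F'}(z,x)\le\delta_{F'}(z',x)\},\qquad U'=\{x:\delta_{F'}(z',x)\le\delta_{F'}(z,x)\}.$$
Then $u\in U$ and $v\in U'\setminus U$.

A shortest path that uses $e$ has one end strictly closer to $z$ and the other strictly closer to $z'$. So no shortest path between two vertices of $U$, or between two of $U'$, uses $e$. Every finite candidate in line 4 is therefore the length of a walk avoiding $F'\cup\{e\}$.

Conversely, a shortest $u$–$v$ path in $G-F'-e$ has consecutive skeleton vertices $x\in U$ and $y\in U'$. The candidate for that step is no longer than the path. Line 7 preserves optimality and makes the path normal. ∎

Now fix $u$, $F'$ and $Z$ as in BuildChart. We use the following observation.

**(G)** *A walk in $G-F'$ between gate vertices that avoids $Z$ consists of slides within gates and jumps between sides of a common chamber.*

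Indeed, all reachable junctions lie in $Z$. A jump between different chambers of a cell would cross a jump of $Z$.

**Lemma 6.** *The chamber graph is a forest, with no loops or parallel edges.*

*Proof.* View each cell as a round disk, and redraw each jump of $Z$ as a straight chord. The resulting set $Z'$ is connected.

Suppose the chamber graph has a cycle, possibly of length one or two. Choose a vertex in each gate of the cycle. In each chamber of the cycle, join the two corresponding corners by a straight segment. These segments avoid the chords. Segments from different chambers of one cell are separated by a chord, so they also avoid each other.

We obtain a simple closed curve that avoids $Z'$ and meets $\Sigma$ only by crossing each gate of the cycle once. The two neighbors of such a gate lie on opposite sides of the curve. Both belong to the connected set $Z'$, a contradiction. ∎

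Fix a side $\sigma$ of a gate $J$, with $C$, $\sigma_i$ and $w$ as in Appendix 2. Let $J_i$ be the gate of $\sigma_i$.

A *partial route* starts at a corner $x$ of $C$ with cost $w(x)$. It continues by slides along the $\sigma_i$ and by jumps in $C$ that end on some $\sigma_i$, adding their lengths to its cost. A *route* is a partial route followed by a final jump to $\sigma$.

**Lemma 7.** *The least cost of a route to $y$ is $\psi_\sigma(y)$.*

*Proof.* We first show that each finite $w(x)$ is at least the length of a walk from $u$ to $x$ in $G-F'$ that avoids $J$. This is clear for corners of $Z$ and for end values.

For $\psi_{\bar\sigma_i}(x)$, take an optimal admissible path. Replace its part up to its last vertex in $Z$ by a shortest path within $Z$. If the remainder met $J$, then by (G) it would connect $J$ to the chamber of $\bar\sigma_i$ without using $J_i$. But $J$ is incident with the chamber of $\sigma_i$, so this contradicts Lemma 6.

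The rest of a route avoids $J$ until its end. Hence every route to $y$ costs at least $\psi_\sigma(y)$.

Conversely, take the ray to $y$ from Appendix 3. By (P3), it meets each gate in at most one slide. Trace it backwards, starting with its final jump.

Suppose the current jump meets $Z$. If its first vertex is in $Z$, start the route there. Otherwise an inner vertex lies on a jump of $Z$ in $C$. Start the route at the first corner of that jump, follow it to the meeting point, and continue along the ray. The given paths are shortest, so this costs no more than the ray.

Suppose instead that the current jump avoids $Z$. By (G), it starts on some $\sigma_i$. Follow the ray back to the vertex $x$ where it enters $J_i$. If it enters along $\Sigma$ or through $\bar\sigma_i$, its length up to $x$ is at least $w(x)$, and we start the route there. If it enters through $\sigma_i$, repeat the argument with the entering jump.

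This process ends and gives a route of cost at most $\psi_\sigma(y)$. ∎

**Lemma 8.** *The jump product of $w^*$ on $\sigma$ equals $\psi_\sigma$.*

*Proof.* Every finite value of $w^*$ is the cost of a partial route. By Lemma 7, the product is at least $\psi_\sigma$.

For the converse, take an optimal route to $y$ with the fewest jumps. Let $I$ be the piece where it starts. Let $\chi(x)$ be the least cost of a partial route from $I$ to $x$.

Since slides are shortest paths, the route visits each $\sigma_i$ at most once. Let $x_1,\dots,x_m$, with $m\le k$, be the ends of its jumps other than the final one. Their sides do not contain $I$.

We claim that the side containing $x_l$ has an end $j$ with
$$\chi(j)=\chi(x_l)+|x_l-j|.\tag{5}$$
One of the two boundary arcs of $C$ from $x_l$ to $y$ avoids $I$. Let $j$ be the end of the side on that arc. An optimal partial route from $I$ to $j$ must meet the part of our route from $x_l$ to $y$.

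Both reach the meeting vertex at the same cost, since otherwise exchanging their initial parts would improve one of them. Hence some optimal partial route to $j$ passes through $x_l$. Its remaining length is at least $|x_l-j|$, and a slide achieves this length. This proves (5).

We now show by induction that, after round $l$ of Bounce($I$), a seed followed by a slide reaches $x_l$ at cost $\chi(x_l)$. In round $l$, the jump into $x_l$ is a candidate for the end $j$ in (5). It is reached from $I$ if $l=1$, and from the preceding inductive seed otherwise.

Its objective value is $\chi(j)$, the least possible. The chosen seed has the same objective value and is at least as far from $j$. Sliding from that seed towards $j$ reaches $x_l$ at cost $\chi(j)-|x_l-j|=\chi(x_l)$.

Thus, at the corner where the final jump starts, $w^*$ is at most the cost of the route so far. The product at $y$ is therefore at most $\psi_\sigma(y)$. ∎

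*Proof of Theorem 3.* By Lemmas 6–8, BuildChart computes every arrival function exactly, so Theorem 4 bounds each parse. A shortest path to a gate vertex first enters the gate at an end or through one of its sides, and may then be completed by a slide. Lines 7 and 8 of BuildChart therefore return the correct chart.

Together with Lemma 5, this shows by induction that Distance holds the correct charts after each deletion. Since $s$ and $t$ are junctions, it returns $\delta_F(s,t)$. The time and preprocessing bounds are those established in Appendix 2. ∎
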